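# Compatibility of Performance Envelopes in Spacecraft Reorientation Is Convex under a Norm Rate Limit and NP-Hard under Per-Axis Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a contradiction between an attitude performance envelope and an angular velocity limit can be detected exactly before a maneuver starts. The answer depends on the shape of the limit. Firstly, for a Euclidean norm limit and a target at rest, compatibility is equivalent to a convex problem, for every initial attitude and without linearization. The same holds for error-angle envelopes around moving targets that satisfy a hemisphere condition. Subsequently, we show that inside a spherical cap the convexification remains exact for an acceleration bound that decreases with the rate, and we find the exact amount of decrease needed. This gives a necessary test and a nearby sufficient test under norm-bounded torque and unknown time-varying inertia. Finally, for per-axis rate limits, we prove that detection is NP-hard even for a target at rest. So is approximating the least envelope inflation within any fixed factor. The hardness results are in the ordinary (weak) sense.

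## I. INTRODUCTION

Prescribed performance control keeps the tracking error inside an envelope chosen by the designer [2]. A spacecraft must also respect rate and torque limits, and these may make the envelope impossible to satisfy. Lei et al. [1] identified this contradiction for per-axis rate limits. They regarded it as hard to characterize in advance, and therefore widened the envelope online whenever a barrier inequality signaled a risk. This leaves a basic question: can one decide whether a contradiction really exists, and compute the least widening that removes it?

In the performance control literature, envelopes have been widened in response to input saturation [3] and to conflicting output constraints [4]. Dong, Guo and Berger [5] give sufficient conditions for a multivariable feedback and an exact input threshold for a scalar plant. These works do not decide whether some admissible attitude motion satisfies a given envelope.

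In the planning literature, pointing constraints have convex descriptions [6], but the kinematics is usually handled by successive convexification or mixed-integer programming [7], [8]. Moment relaxations are often tight in experiments, at an order that is not known beforehand [9]. Exact convex formulations are known for certain problems over rotation matrices [10], [11]. To our knowledge, neither an exact convex compatibility test nor a hardness result has been given for the problem of [1].

The contributions of this paper are as follows.

1. Under a norm rate limit and a hemisphere condition, compatibility is exactly a convex problem (Theorem 1). The condition always holds for reorientation to a target at rest. For continuous envelopes, every contradiction has a certificate (Theorem 2). For sampled reorientation envelopes, the least uniform widening is computable in polynomial time (Corollary 1).
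2. Inside a cap, convexity extends to a rate-dependent acceleration bound, with a sharp threshold (Theorem 3). A saturated controller realizes the resulting plan to any tolerance, given a rate margin and an explicit torque reserve (Theorem 4).
3. Under per-axis limits, detection is NP-hard for a target at rest. It is also NP-hard for nonincreasing envelopes around a slowly moving target. Under a norm limit, it is NP-hard for a sampled componentwise envelope around a spinning target (Theorem 5).

The small-angle model suggests the opposite conclusion, since there per-axis limits split into three easy scalar problems.

Several ingredients are borrowed. Convexity of the spherical metric in the coordinates used here is known from harmonic maps into a hemisphere [12], and the same metric is the Bures metric of a qubit [13]. The use of a lossless slack variable follows [14]. The hardness proofs rely on the coning effect [15], which also underlies the non-optimality of eigenaxis slews [16]. Encoding a combinatorial problem in exponentially many optimal paths goes back to [17], where obstacles create the choices. Our instances have no obstacles.

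*Notations.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_*$ is the nuclear norm. $[z\ w]$ is the matrix with columns $z,w$. A unit quaternion is written $q=(q_0,v)\in S^3$, with conjugate $q^*$, and vectors are identified with pure quaternions. Conditions on derivatives hold almost everywhere.

## II. PRELIMINARIES

**Definition 1.** Fix a unit vector $n\in\mathbb R^4$, and let $\Pi$ be the orthogonal projection onto $n^\perp\cong\mathbb R^3$. For $z,w\in n^\perp$, define

$$L(z)=z+\sqrt{1-\|z\|^2}\,n,\qquad \|w\|_z^2=\|w\|^2+\frac{\langle z,w\rangle^2}{1-\|z\|^2},\tag{1}$$

where $\|z\|\le1$ and $\|z\|<1$, respectively. For $r\in\mathbb R$, define

$$M(z,w,r)=\operatorname{diag}(1,r)-[z\ w]^{\mathrm T}[z\ w].\tag{2}$$

The norm $\|w\|_z$ is the length of the unique tangent vector to $S^3$ at $L(z)$ that projects to $w$.

**Lemma 1.**

(a) The condition $M(z,w,r)\succeq0$ is equivalent to a linear matrix inequality (LMI) in $(z,w,r)$.

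(b) If $q\in S^3$, $\xi\perp q$ and $\|\xi\|^2\le r$, then $M(\Pi q,\Pi\xi,r)\succeq0$.

(c) If $\|z\|<1$, then $M(z,w,r)\succeq0$ if and only if $\|w\|_z^2\le r$.

*Proof.* For (a), $G\succeq Y^{\mathrm T}Y$ is equivalent to $\begin{bmatrix}G&Y^{\mathrm T}\\Y&I\end{bmatrix}\succeq0$. For (b), projection decreases Gram matrices, so $M\succeq\operatorname{diag}(0,r-\|\xi\|^2)$. For (c), take the Schur complement of the entry $1-\|z\|^2$. ∎

## III. PROBLEM FORMULATION

### A. System Modeling

On a horizon $[0,T]$, the spacecraft obeys

$$\dot q=\tfrac12q\,\omega,\qquad J(t)\dot\omega=-\omega\times J(t)\omega+\tau+d.\tag{3}$$

A *motion* is a Lipschitz curve in $S^3$, and its angular velocity is $\omega=2q^*\dot q$. When $\omega$ is Lipschitz,

$$\|\dot q\|=\tfrac12\|\omega\|,\qquad \ddot q+\|\dot q\|^2q=\tfrac12q\,\dot\omega.\tag{4}$$

For a known target $q_d(t)$, the error is $q_e=q_d^*q=(q_{e0},q_{ev})$. For a target at rest we take $q_d=1$, so that $q_{ev}=v$.

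### B. Constraint Description

We compare the norm limit

$$\|\omega\|\le\Omega\tag{5}$$

with the per-axis limit used in [1],

$$|\omega_i|\le\Omega\quad(i=1,2,3).\tag{6}$$

The componentwise envelope is

$$|q_{evi}(t)|\le\rho_i(t)\quad(i=1,2,3;\ t\in\mathcal T).\tag{7}$$

Here $\mathcal T=[0,T]$, or $\mathcal T$ is finite, in which case the envelope is called *sampled*. An *angle envelope* is a constraint $q_{e0}(t)\ge c(t)$. Both kinds have the form

$$\langle a_j(t),q(t)\rangle\ge c_j(t)\quad(j=1,\dots,m;\ t\in\mathcal T).\tag{8}$$

**Assumption 1 (Hemisphere Condition).** There is a unit vector $n$ with $\langle n,q(0)\rangle\ge0$ and $\langle n,a_j(t)\rangle\ge0$ for all $j$ and $t$.

**Remark 1.** For (7) with a target at rest, this always holds. Take $n=(1,0,0,0)$ and choose the sign of $q(0)$ so that $q_0(0)\ge0$. Then $\Pi q=q_{ev}$.

For an angle envelope, the assumption says that $q(0)$ and the target path lie in one closed hemisphere. This covers every target that rotates about a fixed axis, for any duration and any initial attitude, because these vectors span at most three dimensions.

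### C. Objective

An envelope is *compatible* with a rate limit if some motion from the given $q(0)$ satisfies both. Otherwise there is a *contradiction*. The objective is to decide which case holds and to find the least modification that restores compatibility. Torque is added in Section V.

## IV. EXACT CONTRADICTION DETECTION UNDER A NORM LIMIT

Throughout this section, $s=\Omega/2$.

### A. System Transformation

**Theorem 1.** Under Assumption 1, the envelope (8) is compatible with (5) if and only if there is a Lipschitz curve $z$ in $n^\perp$ such that

$$z(0)=\Pi q(0),\qquad M(z,\dot z,s^2)\succeq0,\qquad \langle a_j,L(z)\rangle\ge c_j\ \text{ on }\mathcal T.\tag{9}$$

Problem (9) is convex, and each solution gives an admissible motion $q=L(z)$.

*Proof.* Convexity follows from Lemma 1(a) and the concavity of

$$\langle a_j,L(z)\rangle=\langle a_j,z\rangle+\langle a_j,n\rangle\sqrt{1-\|z\|^2}.$$

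Let $q$ be an admissible motion and put $z=\Pi q$. Lemma 1(b) gives the matrix inequality. Moreover, $L(z)-q$ is a nonnegative multiple of $n$, so $\langle a_j,L(z)\rangle\ge\langle a_j,q\rangle\ge c_j$.

Conversely, let $z$ solve (9). Then $\|z\|\le1$. For $0<\theta<1$, the curve $\theta z$ also satisfies the matrix inequality, so $L(\theta z)$ is $s$-Lipschitz by Lemma 1(c). Letting $\theta\to1$ shows that $L(z)$ is $s$-Lipschitz, which is (5). Finally, $L(z(0))=q(0)$ by Assumption 1. ∎

### B. Contradiction Certificate

**Theorem 2.** Let Assumption 1 hold, with $\mathcal T=[0,T]$ and continuous $a_j,c_j$. The envelope contradicts (5) if and only if there are nonnegative $\mu_j\in L^2$ and $p\in H^1([0,T];\mathbb R^4)$ with $p(T)=0$ such that

$$\int_0^T\sum_j\mu_jc_j\,dt>\langle p(0),q(0)\rangle+\int_0^T\Big\|\Big[\dot p+\sum_j\mu_ja_j\quad sp\Big]\Big\|_*dt.\tag{10}$$

*Proof.* Let $\mathcal K$ be the set of pairs $(y,w)$ of $\mathbb R^4$-valued measurable functions with $\|[y\ \ w/s]\|\le1$ almost everywhere. It is convex and weakly compact in $L^2$. So is its image $\mathcal C$ under the continuous affine map

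$$(y,w)\mapsto\Big(y-q(0)-\int_0^{\cdot}w,\ \ (\langle a_j,y\rangle-c_j)_j\Big).$$

We claim that compatibility holds exactly when $\mathcal C$ meets the cone $\{0\}\times(L^2_+)^m$. An admissible motion supplies the pair $(q,\dot q)$. Conversely, a pair mapped into the cone has $y$ Lipschitz, $y(0)=q(0)$ and $\dot y=w$, and $y$ satisfies (8) everywhere by continuity. Since $\|y\|\le1$, the vector $L(\Pi y)-y$ is a nonnegative multiple of $n$. Hence $\Pi y$ solves (9).

By strict separation, the two sets are disjoint exactly when some functional $(g,\mu)$ with $\mu\ge0$ has negative supremum on $\mathcal C$. Write $g=\dot p$ with $p(T)=0$. After integration by parts, this functional equals

$$\langle p(0),q(0)\rangle+\int_0^T\Big(\big\langle\dot p+\textstyle\sum_j\mu_ja_j,\,y\big\rangle+\langle p,w\rangle-\sum_j\mu_jc_j\Big)dt.$$

The nuclear norm is dual to the spectral norm, so pointwise maximization gives (10). ∎

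### C. Least Envelope Modification

**Corollary 1.** Consider (5) and (7) with a target at rest.

(a) The set of compatible data $(q_{ev}(0),\rho,\Omega^2)$ is convex. In particular, minimizing a convex cost over the modifications that restore compatibility is a convex problem.

(b) For a sampled envelope with rational data, let $\Delta^*$ be the least $\Delta\ge0$ for which the bounds $\rho_i+\Delta$ are compatible. Then $\Delta^*$ can be computed to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$.

*Proof.* Part (a) holds because (9) is jointly convex in $z$ and these data.

For (b), let the sample times be $0=t_0<\dots<t_N$, and put $\gamma_k=\cos\min\{\pi,s(t_k-t_{k-1})\}$. By Theorem 1 and interpolation along great circles, we must minimize $\Delta\in[0,3]$ over points $z_k$ of the unit ball, with $z_0=q_{ev}(0)$, subject to

$$|z_{ki}|\le\rho_i(t_k)+\Delta,\qquad \langle L(z_{k-1}),L(z_k)\rangle\ge\gamma_k.\tag{11}$$

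This is a semidefinite program, because

$$\langle L(z),L(z')\rangle=\max\Big\{g:\begin{bmatrix}1&g\\g&1\end{bmatrix}\succeq[z\ z']^{\mathrm T}[z\ z']\Big\}.$$

Replace $\gamma_k$ by a rational number in $[\gamma_k-2\epsilon,\gamma_k-\epsilon]$. Each permitted arc grows by at most $\pi\sqrt\epsilon$. A motion that heads for the successive points at full rate lags by at most $N\pi\sqrt\epsilon$, so the optimum changes by at most that amount.

Since $\langle L(z),L(z')\rangle\ge1-2\|z-z'\|$, the new feasible set contains the ball of radius $\epsilon/8$ about the point with $z_k=(1-\epsilon/4)z_0$ for $k\ge1$ and $\Delta=2$. Membership is decidable in rational arithmetic. A linear function can be minimized to any accuracy, in polynomial time, over a convex body with such a membership test and known inner and outer balls [18, Sec. 4.3]. Take $\epsilon=(\eta/8N)^2$. ∎

## V. COMPATIBLE CONTROLLER DESIGN UNDER INPUT SATURATION

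### A. Exact Convexification of an Acceleration Bound

Fix $0<\beta<\pi/2$ and restrict motions to the cap $\langle n,q\rangle\ge\cos\beta$. These are the motions $q=L(z)$ with $\|z\|\le\sin\beta$. For a target at rest, the restriction means an error angle of at most $2\beta$.

For $A>0$ and $K\ge0$, consider the bound

$$\|\dot\omega\|^2+KA\|\omega\|^2+\tfrac14\|\omega\|^4\le A^2.\tag{12}$$

It allows acceleration $A$ at rest and somewhat less at higher rates.

**Theorem 3.** The set of triples $(z,\dot z,\ddot z)$ with $\|z\|\le\sin\beta$ for which $q=L(z)$ satisfies (5) and (12) is convex if and only if $K\ge\tan\beta$. In that case, (5) and (12) hold exactly when there is a number $E\le\Omega^2/4$ with

$$M(z,\dot z,E)\succeq0,\qquad \begin{bmatrix}1&-E\\-E&A^2/4-KAE\end{bmatrix}\succeq[z\ \ddot z]^{\mathrm T}[z\ \ddot z].\tag{13}$$

*Proof.* Put $f(E)=\sqrt{A^2/4-KAE-E^2}$ and $E_0=\|\dot z\|_z^2$. By (4),

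$$\|\omega\|^2=4E_0,\qquad \|\dot\omega\|=2\|\ddot z+E_0z\|_z.$$

Thus (5) and (12) say that $E_0\le\Omega^2/4$ and $\|\ddot z+E_0z\|_z\le f(E_0)$.

Apply the congruence by $\begin{bmatrix}1&E\\0&1\end{bmatrix}$ to the second inequality in (13). It becomes $M(z,\ddot z+Ez,A^2/4-KAE-E^2)\succeq0$. By Lemma 1(c), (13) therefore says that $E_0\le E$, that $f(E)$ is real, and that $\|\ddot z+Ez\|_z\le f(E)$. So (5) and (12) imply (13) with $E=E_0$.

Conversely, assume (13) and $K\ge\tan\beta$. We have $\|z\|_z=\|z\|/\sqrt{1-\|z\|^2}\le K$. For $0\le e<E$ we also have $-f'(e)=(KA/2+e)/f(e)\ge K$. Hence

$$\|\ddot z+E_0z\|_z\le f(E)+K(E-E_0)\le f(E_0).$$

This proves the equivalence. Both inequalities in (13) are equivalent to LMIs in $(z,\dot z,\ddot z,E)$, so the set is convex.

Now let $K<\tan\beta$. Choose $\|z\|=\sin\beta$, a vector $w$ with $\|w\|_z^2=E>0$ small, and $y=-(E+f(E)\cot\beta)z$. Both triples $(z,\pm w,y)$ belong to the set. Their midpoint does not, because $f'(0)=-K$ gives $\|y\|_z=f(E)+E\tan\beta>f(0)$. ∎

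From now on, $K=\tan\beta$. Let $\mathcal P(\Omega,A)$ be the problem of finding a motion in the cap, with Lipschitz $\omega$ and the given initial attitude and rate, that satisfies (5), (8) and (12). Under Assumption 1, it is exactly a convex problem in $z$.

### B. Main Design of the Controller

**Assumption 2 (Bounded Uncertainty).** The unknown inertia is symmetric and Lipschitz, with $0\prec\underline JI\preceq J(t)\preceq\bar JI$ and $\|\dot J\|\le\nu$. The disturbance satisfies $\|d\|\le D$ and may depend on the applied torque. The torque limit is $\|\tau\|\le U$, with $U>D$.

Put $A_0=(U-D)/\bar J$. Given a planned motion $q_r$ with rate $\omega_r$, and a tolerance $\delta>0$, write $q_r^*q=(\tilde q_0,\tilde v)$. We use a saturated variable-structure law of a standard type (cf. [19]):

$$\xi=\omega-\omega_r+\Omega\tilde v,\qquad \tau=-\frac{U\xi}{\max\{\|\xi\|,\eta\}},\qquad \eta=\delta\Omega\sqrt{\underline J/(2\bar J)}.\tag{14}$$

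**Theorem 4.** Let Assumptions 1 and 2 hold.

(a) Suppose $\mathcal P(\Omega,A_0+(K+\frac12)\Omega^2)$ is infeasible. Then no controller can guarantee the envelope, the cap and (5) for all admissible uncertainties.

(b) Suppose $q_r$ solves $\mathcal P(\Omega_r,A)$, with $\Omega_r<\Omega$ and $A<A_0-\Omega^2$. For all sufficiently small $\delta$, the law (14) guarantees $\|\tau\|\le U$, $\|\omega\|\le\Omega$ and $\|q-q_r\|\le\sqrt2\,\delta$ on $[0,T]$ for all admissible uncertainties.

*Proof.* For (a), take $J=\bar JI$ and $d=-(D/U)\tau$. Then $\|\dot\omega\|\le A_0$. The stated value of $A$ satisfies $A(A-K\Omega^2)\ge A_0^2+\Omega^4/4$, so a successful motion would satisfy (12).

For (b), let $V=\xi^{\mathrm T}J\xi$, so that $V(0)=0$. As long as $V\le2\bar J\eta^2$, we have $\|\xi\|\le\delta\Omega$. The error obeys

$$2\dot{\tilde q}_0=\langle\tilde v,\Omega\tilde v-\xi\rangle,\qquad 2\dot{\tilde v}=\tilde q_0(\omega-\omega_r)+\tilde v\times(\omega+\omega_r).$$

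Since $\tilde q_0(0)=1$, the first equation gives $\tilde q_0\ge\sqrt{1-\delta^2}$. For small $\delta$ it follows that

$$\|q-q_r\|\le\sqrt2\,\delta,\qquad \|\omega\|\le\Omega_r+2\delta\Omega\le\Omega,\qquad \|\dot{\tilde v}\|\le2\delta\Omega.$$

If also $V\ge\bar J\eta^2$, then $\|\xi\|\ge\eta$, and for small $\delta$

$$\tfrac12\dot V\le\|\xi\|\big(-U+D+\bar J(A+\Omega^2)+2\bar J\delta\Omega^2+\tfrac12\nu\delta\Omega\big)<0.$$

Hence $V$ never reaches $2\bar J\eta^2$. ∎

## VI. COMPLEXITY ANALYSIS

### A. Main Theorem

No other shape of rate limit is convex in these coordinates.

**Proposition 1.** Let $\mathcal W\subset\mathbb R^3$ be nonempty, compact and convex. On the hemisphere $q_0>0$, the condition $\omega\in\mathcal W$ defines a convex set of pairs $(v,\dot v)$ if and only if $\mathcal W$ is a Euclidean ball centered at the origin.

*Proof.* Sufficiency is Lemma 1. For necessity, let $h$ be the support function of $\mathcal W$, and let $p$ minimize $h$ on the unit sphere. Convexity implies that $\max_{\omega\in\mathcal W}2\langle p,\dot v\rangle=h(q_0p+p\times v)$ is concave in $v$.

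As $v$ runs over the open unit disc perpendicular to $p$, the argument of $h$ runs over the open unit hemisphere about $p$. A concave function with an interior minimum is constant. The minimizers of $h$ therefore form an open and closed subset of the sphere, so $h$ is constant there. ∎

In the next theorem all input numbers are rational and written in binary.

**Theorem 5.** Deciding compatibility of the envelope (7) is NP-hard in each of the following cases.

(a) The limit is (6), the target is at rest, and the envelope is piecewise linear or sampled. Moreover, for every fixed rational $\lambda\ge1$, it is NP-hard to distinguish instances where $\rho$ is compatible from instances where even $\lambda\rho$ is not.

(b) The limit is (6), each $\rho_i$ is positive, affine and nonincreasing on $[0,T]$, and the target rotates about one axis with $\|\omega_d\|\le\Omega/100$. The vector part of $q_d$ is piecewise linear.

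(c) The limit is (5), the envelope is sampled, and the target spins about its third axis at the constant rate $\Omega$.

The proof is given in the Appendix.

### B. Discussion

Part (a) contrasts directly with Corollary 1(b): on the same sampled data, computing $\Delta^*$ becomes NP-hard when the ball is replaced by the cube. Part (c) shows that a norm limit alone does not ensure tractability. The same spinning target with an angle envelope is covered by Theorem 1.

The reductions are from PARTITION and use exponentially small numbers. They do not exclude algorithms whose cost is polynomial in the reciprocal of an absolute tolerance. For design under (6), Theorem 1 gives a sufficient test at rate $\Omega$ and a necessary test at rate $\sqrt3\,\Omega$.

## VII. NUMERICAL EXAMPLES AND ANALYSIS

The reorientation scenario of [1] has $\Omega=0.0873$ rad/s and $\rho_i(t)=0.995e^{-0.08t}+0.005$. Its initial half-angle is about $1.035$ rad, and no component of its eigenaxis exceeds $0.73$ in magnitude. The eigenaxis motion at rate $\Omega$ thus has the concave error bound $0.73\sin(1.035-0.04365t)$ until it stops at the target.

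At $t=13$, the tangents of this bound and of the convex envelope are approximately $0.329-0.0284(t-13)$ and $0.357-0.0281(t-13)$. The second lies above the first for $t\ge0$. So (9) is feasible, and the rate limit requires no widening on any axis in that scenario.

To size the restriction in (12), take the nominal values $A=0.025$ rad/s² and $\Omega=0.0262$ rad/s of [1], and allow error angles up to $130^\circ$. Then $K\approx2.14$, and (12) still permits about $97\%$ of the acceleration $A$ at full rate.

## VIII. CONCLUSION

For reorientation under a norm rate limit, contradictions can be characterized exactly in advance, and the best envelope modification solves a convex problem. Inside a cap, this convexity extends to the acceleration bound (12). Under per-axis limits, no polynomial-time method detects contradictions exactly, or approximates the least inflation within a fixed factor, unless P = NP. The complexity of the per-axis problem with both a target at rest and nonincreasing envelopes remains open.

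## IX. APPENDIX

PARTITION is the following NP-complete problem [20]. Given positive integers $m_1,\dots,m_N$, decide whether $\sum_k\sigma_km_k=0$ for some signs $\sigma_k=\pm1$. Write $\Sigma=\sum_km_k$. Every instance constructed below can be computed in polynomial time.

Set $\Omega=2$ and $u=\omega/2$, so that (6) reads $|u_i|\le1$. For $q=(q_0,v)$,

$$\dot v=q_0u+v\times u,\qquad u=q_0\dot v-\dot q_0v-v\times\dot v.\tag{15}$$

Initial attitudes have $q_0>0$, and the symbols introduced below are local to this appendix. We use the fact that clipping a 1-Lipschitz function between two 1-Lipschitz bounds gives a 1-Lipschitz function.

### A. An Area Lemma

The lemma says that a deadline on the third axis can be met only by sweeping enough area with the other two.

**Lemma 2.** Let $0<T\le10^{-2}$ and $0\le S\le T^2/2$. Put $Z=T+2S-22T^3$ and $\theta=1-6T$.

(i) Let $x,y$ be 1-Lipschitz on $[0,T]$, with $|x|\le T/2$, $y(0)=y(T)=0$ and $\int x\dot y\ge S$. Then some motion satisfies (6) and has

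$$v_1=\theta x,\quad v_2=\theta y,\quad v_3(0)=-Z,\quad |v_3(t)|\le2(T-t),\quad \|v\|\le3T.$$

(ii) Let a motion satisfy (6), with $|v_1(0)|\le T/2$, $v_2(0)=0$, $v_3(0)=-Z$ and $|v_2(T)|,|v_3(T)|\le T^3$. Then $\|v\|\le3T$, the functions $x=\theta v_1$ and $y=\theta v_2$ are 1-Lipschitz, and $\int x\dot y\ge S-27T^3$.

*Proof.* Write $W=v_1\dot v_2-v_2\dot v_1$.

(i) Define $v_1,v_2$ as stated. Then $|v_1|,|v_2|\le T/2$ and $|W|\le T$, and

$$\int W=2\theta^2\int x\dot y\ge2S-12T^3.$$

Hence $\mu=(Z-\int W)/T$ lies in $[0.98,\,1-10T^2]$. Put $v_3(t)=-Z+\int_0^t(\mu+W)$. Then $v_3(T)=0$ and $0\le\dot v_3\le1.01$, so $\|v\|\le1.25T$ and $\|\dot v\|\le2$.

With $q_0=\sqrt{1-\|v\|^2}$, equation (15) gives

$$\|u-\dot v+v\times\dot v\|\le(1+1/q_0)\|v\|^2\|\dot v\|\le7T^2.$$

Therefore $|u_1|,|u_2|\le\theta+2.5T+7T^2\le1$ and $|u_3-\mu|\le7T^2$. Thus (6) holds.

(ii) Since $\|v(0)\|\le1.2T$ and $\|\dot v\|\le\sqrt3$, we have $\|v\|\le3T$ and $q_0>0$. By (15), $\|\dot v-u\|\le6T$. This gives the Lipschitz bounds, and also

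$$\dot v_3=q_0u_3+v_1u_2-v_2u_1\le1+W+18T^2.$$

Integration yields $\int W\ge2S-41T^3$. Consequently,

$$2\int v_1\dot v_2=\int W+v_1(T)v_2(T)\ge2S-42T^3.$$

Multiplying by $\theta^2/2$ and using $\theta^2S\ge S-6T^3$ completes the proof. ∎

### B. Proof of Theorem 5(a)

Let $T=(50N\Sigma)^{-2}$. Divide $[0,T]$ into consecutive intervals $I_k$ of lengths $Tm_k/\Sigma$, and let $\Lambda(t)$ be the distance from $t$ to the set of their endpoints. Take $S=\int\Lambda$ in Lemma 2, and set

$$v(0)=(0,0,-Z),\qquad \rho_1=\Lambda+T^3/\lambda,\qquad \rho_2=\rho_3=2(T-t)+T^3/\lambda.$$

In the sampled version, $\mathcal T$ is the set of endpoints.

**1. A partition implies compatibility.** Put $x=\sigma_k\Lambda$ and $\dot y=\sigma_k$ on $I_k$, with $y(0)=0$. Then $y(T)=0$ and $\int x\dot y=S$. Lemma 2(i) gives a motion inside $\rho$, with margin $T^3/\lambda$.

**2. Compatibility of $\lambda\rho$ implies a partition.** We use only that $|v_1|\le T^3$ at the endpoints and $|v_2(T)|,|v_3(T)|\le T^3$. Take $x,y$ from Lemma 2(ii). Since $|x|\le\Lambda+T^3$, clipping $x$ to $[-\Lambda,\Lambda]$ changes $\int x\dot y$ by at most $T^4$. After clipping,

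$$\Lambda-x\dot y\ge0,\qquad \int_0^T(\Lambda-x\dot y)\le28T^3.$$

Let $r=8T^{3/2}$. At the midpoint $t^*$ of $I_k$, write $x(t^*)=\sigma_k(\Lambda(t^*)-b)$ with $0\le b\le\Lambda(t^*)$. The Lipschitz bound gives, on $I_k$,

$$\Lambda-|x|\ge b-2|t-t^*|,\qquad \sigma_kx\ge\Lambda-b.$$

Integrating the first inequality over $|t-t^*|\le b/2$ gives $b^2/2\le28T^3$, so $b\le r$.

Outside a subset of $I_k$ of length at most $2r$, we therefore have $\Lambda\ge r$ and $0\le\sigma_kx\le\Lambda$. At such points $\Lambda-x\dot y\ge\frac r2(1-\sigma_k\dot y)$. It follows that

$$\int_{I_k}(1-\sigma_k\dot y)\le4r+56T^3/r\le5r.$$

The increment of $y$ on $I_k$ is thus within $5r$ of $\sigma_kTm_k/\Sigma$. Since $y(0)=0$ and $|y(T)|\le T^3$,

$$\Big|\sum_k\sigma_km_k\Big|\le41N\Sigma\sqrt T<1.$$

This integer is zero. ∎

With $\lambda=2$, the same proof separates $\Delta^*=0$ from $\Delta^*\ge T^3/2$.

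**Remark 2.** Part (a) persists for the dynamics (3), started at rest, with $d=0$ and any fixed inertia and positive torque limit. In Step 1, extend $u$ by zero to negative times and replace it by its average $\bar u$ over the preceding $h=T^3/\lambda$ time units. This preserves (6) and gives $\|\dot{\bar u}\|\le2\sqrt3/h$.

The primitive of $u-\bar u$ is at most $\sqrt3h/2$ in norm. Integrating $\frac{d}{dt}(q\bar q^*)=q(u-\bar u)\bar q^*$ by parts shows that the new motion $\bar q$ stays within $h$ of $q$, hence inside $\rho$. Finally, rescale time by choosing $\Omega$ small, since the required torque is proportional to $\Omega^2$. Step 2 is unaffected.

### C. Proof of Theorem 5(b)

Put

$$b=\frac1{100N},\qquad c=\frac{b^2}{6\Sigma},\qquad \ell=12\Sigma,\qquad H=2N\ell.$$

Divide $[0,H]$ into $N$ blocks, each with local time $t\in[-\ell,\ell]$. On block $k$, let $\chi=1$ on $[-\ell,-m_k)\cup(0,m_k)$ and $\chi=-1$ elsewhere. Define

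$$X=(-1)^{k-1}c\,\chi\min\{1,\operatorname{dist}(t,\{0,\pm m_k\})/b\}.$$

Then $X$ is continuous and piecewise linear on $[0,H]$, with $|\dot X|\le1/600$.

Consider 1-Lipschitz functions $x,y$ with $|x-X|\le b$. Let $\mathcal D_k$ be the integral of the nonnegative function $b+|X|-x\dot y$ over block $k$. Let $r_k$ be the distance from the increment of $y$ on that block to $\{\pm2m_k\}$. When studying one block we may assume that $k$ is odd, by changing the signs of $x,y,X$.

**1. Lower bound on one block.** We claim that

$$\mathcal D_k\ge b^2+c\big(2m_k+\min\{1,r_k\}-40b\big).\tag{16}$$

The right side is at most $\frac32b^2$, so assume $\mathcal D_k<\frac32b^2$. If $\varsigma=\pm1$ and $\varsigma x\ge0$, then $x\dot y\le(b+\varsigma X)(1+\varsigma\dot y)/2$. Hence

$$b+|X|-x\dot y\ge|X|-\varsigma X+c(1-\varsigma\dot y).\tag{17}$$

Let $I^+=[-\ell+b,-m_k-b]$ and $I^-=[m_k+b,\ell-b]$. Each has length at least $10\Sigma$, and $X=\pm c$ on $I^\pm$. By (17), the part of $I^\pm$ where $\pm x\le0$ has measure below $4.5\Sigma$. Thus $x$ is positive on a subset of $I^+$ and negative on a subset of $I^-$, each of measure greater than $2b$. In particular, $x$ has a zero $t_0$ in $I=[-\ell+b,\ell-b]$.

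The integrand is at least $b-|t-t_0|$, so the window $|t-t_0|<b$ contributes at least $b^2$. A second zero in $I$ outside this window would contribute a further $b^2/2$ on its far side, which is excluded. So on the rest of $I$, the sign of $x$ is $\varsigma(t)=\operatorname{sgn}(t_0-t)$.

The set $\{\varsigma\ne\chi\}$ has measure $m_k+e$, where $e=\operatorname{dist}(t_0,\{\pm m_k\})$. Put $j=\int_{-\ell}^{\ell}(1-\varsigma\dot y)$. The window, the two ends outside $I$, and the ramps of $X$ have total length at most $10b$. Applying (17) elsewhere gives

$$\mathcal D_k\ge b^2+c(2m_k+2e+j-40b).$$

Since $\int\varsigma=2t_0$, we have $r_k\le2e+j$. This proves (16).

**2. Two nearly optimal choices.** For either $t_0=\pm m_k$, let $\dot y=\varsigma=\operatorname{sgn}(t_0-t)$, and let $x$ be $t_0-t$ clipped to $[X-b,X+b]$. The increment of $y$ is $2t_0$. The integrand equals $|X|-\varsigma X+(b+\varsigma X-|t-t_0|)_+$, so

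$$\mathcal D_k\le2cm_k+(b+c)^2\le b^2+c(2m_k+3b).\tag{18}$$

For any sequence of choices, these pieces join continuously, and $x(0)=b+c$.

**3. The attitude instance.** Let $\epsilon=c/(100H^3)$, $T=\epsilon H$ and $X_\epsilon(t)=\epsilon X(t/\epsilon)$. In Lemma 2 take

$$S=\epsilon^2\Big(\int_0^H(b+|X|)-\sum_k\big(b^2+c(2m_k+3b)\big)\Big)\in[0,T^2/2].$$

Set

$$q_d=\big(\sqrt{1-X_\epsilon^2},X_\epsilon,0,0\big),\qquad v(0)=(\theta\epsilon(b+c),0,-Z),$$

$$\rho_1=\epsilon b+T^3,\qquad \rho_2=\rho_3=3(T-t)+T^3/2.$$

The target rate is below $\Omega/100$. Quaternion multiplication shows that $(q_{ev2},q_{ev3})$ is a planar rotation of $(v_2,v_3)$, and that $q_{ev1}=\sqrt{1-X_\epsilon^2}\,v_1-q_0X_\epsilon$. Since $|X_\epsilon|\le T/100$, we have $|q_{ev1}-(v_1-X_\epsilon)|\le T^3$ whenever $\|v\|\le3T$ and $q_0>0$.

Suppose a partition exists. Use Step 2 to obtain $y(0)=y(H)=0$, scale time and amplitude by $\epsilon$, and apply Lemma 2(i). Since $c\le b$, the resulting motion has $|v_1-X_\epsilon|\le\epsilon b$. It also has $\|(v_2,v_3)\|\le3(T-t)$, so it satisfies the envelope.

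Conversely, let a motion satisfy (6) and the envelope. Lemma 2(ii) applies, and $|\theta v_1-X_\epsilon|\le\epsilon b+2T^3$. Clipping to $[X_\epsilon-\epsilon b,X_\epsilon+\epsilon b]$ leaves $\int x\dot y\ge S-28T^3$. Undo the scaling and sum (16) to obtain

$$\sum_k\min\{1,r_k\}\le43Nb+\frac{28T^3}{c\,\epsilon^2}=0.71.$$

Hence $\sum_kr_k\le0.71$. Also $y(0)=0$ and $|y(H)|\le T^3/\epsilon\le0.01$. Some signed sum of the integers $2m_k$ therefore has absolute value below one, and is zero. ∎

### D. Proof of Theorem 5(c)

Let $q_d(t)=(\cos t,0,0,\sin t)$ and $\mathcal T=\{0,1,\dots,2N\}$. Put

$$w_j=m_j/\Sigma,\qquad \kappa=\tan1-\cot1>0,\qquad \epsilon=c_0(N\Sigma)^{-2},\qquad Q=\kappa\epsilon^2\sum_jw_j^2.$$

Here $c_0$ is a sufficiently small absolute rational constant. All constants in $O(\cdot)$ below are absolute and independent of $c_0$.

Choose a rational $Z\in[Q-2\epsilon^3,Q-\epsilon^3]$, and set $q_{ev}(0)=(0,0,-Z)$. The envelope is as follows.

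- $\rho_1=\epsilon w_j$ at time $2j-1$, and $\rho_1=\epsilon^3$ at even times.
- $\rho_2=4\epsilon$ and $\rho_3=10\epsilon^2$ before the last time.
- $\rho_2=\rho_3=\epsilon^3$ at time $2N$.

Sampled attitudes can be joined under (5) exactly when $\langle q(k-1),q(k)\rangle\ge\cos1$ for all $k$. Inside the envelope this forces $q_{e0}(k)>0$, because a sign change would give an inner product near $-\cos1$.

Write $q_{ev}(k)=(x_k,y_k,\psi_k)$. Left multiplication by $q_d(1)$ multiplies both $q_{e0}+i\psi$ and $x+iy$ by $e^{i}$. Inside the envelope, $q_{e0}=1-\frac12(x^2+y^2)+O(\epsilon^4)$. Therefore

$$\langle q(k-1),q(k)\rangle=\cos1-(\psi_k-\psi_{k-1}+G_k)\sin1+O(\epsilon^4),\tag{19}$$

where

$$G_k=\tfrac12\cot1\,\big((x_k-x_{k-1})^2+(y_k-y_{k-1})^2\big)+x_{k-1}y_k-y_{k-1}x_k.$$

Completing squares gives

$$G_{2j-1}+G_{2j}=\tfrac12\cot1\sum_{k=2j-1}^{2j}(y_k-y_{k-1}+x_{2j-1}\tan1)^2-\kappa x_{2j-1}^2+O(\epsilon^4).\tag{20}$$

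The remainder in (20) vanishes if $x$ is zero at even times.

Suppose a partition exists. Take $x_{2j}=0$ and $x_{2j-1}=\sigma_j\epsilon w_j$, and choose $y$ to annul the squares in the sum in (20). Then $|y_k|\le4\epsilon$, $y_{2N}=0$ and $\sum_kG_k=-Q$. Define

$$\psi_k=\psi_{k-1}-G_k-\frac{Q-Z}{2N}.$$

This gives $|\psi_k|\le10\epsilon^2$ and $\psi_{2N}=0$. The slack $(Q-Z)/2N\ge\epsilon^3/2N$ dominates the remainder in (19), so the envelope is compatible.

Conversely, suppose the envelope is compatible. Summing (19) gives $\sum_kG_k\le-Q+O(\epsilon^3)$. By (20), every square in the sum there, and every nonnegative number $\epsilon^2w_j^2-x_{2j-1}^2$, is $O(\epsilon^3)$. Hence, for suitable signs $\sigma_j$,

$$y_{2j}-y_{2j-2}=-2\sigma_j\epsilon w_j\tan1+O(\epsilon^{3/2}).$$

Since $y_0=0$ and $|y_{2N}|\le\epsilon^3$, we obtain $|\sum_j\sigma_jm_j|=O(N\Sigma\sqrt\epsilon)=O(\sqrt{c_0})$. For small $c_0$ this integer is zero. ∎
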